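# Identification and Estimation of the Linear Bi-Directional MR with Dependent, Unmeasured Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bi-directional Mendelian randomization (MR) when the causal variants are not genotyped and depend in an unknown way on one another and on the measured markers. Every measured marker may then be an invalid instrumental variable (IV). We assume integer-valued variants with generic additive effects, errors independent of the variants and markers, and a loop gain below one in absolute value. We give a necessary and sufficient condition for both causal effects to be identified under every error distribution. Roughly, two valid variants per direction must be linked to the markers. They need not be measured, and a single binary marker can suffice.

We then quantify the cost of not measuring them. Consider independent loci with generic linkage. Each has a known number $r\ge2$ of unmeasured three-valued variants with effects of size $\delta$, at most one of them valid. With two traits, the required sample size is $\delta^{-2k}$ with $k$ of order $3^{r/2}$, however many markers are typed. With more than $r$ traits and enough loci carrying trait-specific variants, it falls to $\delta^{-2}$ or $\delta^{-4}$, according to the number of marker classes. The lower bounds hold for Gaussian errors, and the upper bounds need only finite moments.

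## 1 Introduction

MR uses genetic variants as IVs to estimate causal effects under unmeasured confounding. A variant is valid for the effect of $X$ on $Y$ if it affects $X$, has no other path to $Y$, and is independent of the confounders. When the two traits affect each other, each direction needs its own valid variants, and these must be told apart from pleiotropic ones.

The variants in a study are often not the causal ones. They are markers that depend on causal variants through linkage disequilibrium (LD). A marker of a valid variant is itself valid, unless it also tags a pleiotropic variant (Didelez and Sheehan, 2007). If each valid variant has a pleiotropic neighbour, the genome contains valid IVs while the data set may contain none.

For one-directional MR, invalid IVs are handled by restricting the distribution of pleiotropy (Bowden et al., 2015), by majority or plurality rules (Kang et al., 2016; Guo et al., 2018), or by requiring two valid IVs and faithfulness (Silva and Shimizu, 2017). Work on the bi-directional model follows two strategies.

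The first uses measured valid IVs. Xie et al. (2024) identify both effects from two valid IVs per direction, for independent variants with generic effects, and they leave dependent variants open. Li and Ye (2022) give tests for each direction. Li et al. (2024) combine a plurality rule in one direction with heteroscedasticity in the other.

The second strategy models the distribution of the effects of many variants. Darrous et al. (2021) use a parametric prior. Mo and Zhao (2026) allow LD and need no valid IV, but require the direct effects on the two traits to be independent and non-Gaussian. Outside MR, latent-variable cyclic models based on independent component analysis require independent sources (Dai et al., 2026).

We ask whether the valid IVs have to be observed at all. Our contributions are as follows.

1. For the linear model with generic effects and loop gain below one, we give a necessary and sufficient condition for identification under every error law (Theorem 1). The number of causal variants and their joint law with the markers are unknown.
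2. For independent loci of known size with generic LD, we give an estimator that is $\sqrt n$-consistent for fixed effects. It needs no LD matrix and no model for the errors (Theorem 2).
3. In the same setting we prove lower bounds for small effects (Theorem 3). They match Theorem 2 when there are more traits than variants per locus and enough valid loci. For two traits they match up to a constant factor in the exponent.

Several ideas come from elsewhere. Treating an untyped genotype as a mixture label goes back at least to Lander and Botstein (1989). Cancelling an unknown common convolution factor is the cross-relation of Xu et al. (1995), and Gassiat and Rousseau (2016) identify translation mixtures with unknown noise from dependent labels. The link between moment order and sample size is developed by Wu and Yang (2020) and Bandeira et al. (2023). Proving generic uniqueness from tangent spaces follows Chiantini and Ottaviani (2012).

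## 2 Model Definition and Linkage Space

### 2.1 Bi-directional MR Models with Unmeasured Variants

We observe independent copies of $(X,Y,M)$. The marker $M$ takes finitely many values, each with positive probability. It may be one typed variant or a whole panel. The traits satisfy

$$
X=\beta_{Y\to X}Y+\boldsymbol\gamma_X^\top \mathbf G+\varepsilon_X,\qquad
Y=\beta_{X\to Y}X+\boldsymbol\gamma_Y^\top \mathbf G+\varepsilon_Y, \tag{1}
$$

with $\beta_{X\to Y}\beta_{Y\to X}\ne1$. The vector $\mathbf G$ of causal variants is **unobserved** and takes finitely many values in $\mathbb Z^g$. The pair $(\varepsilon_X,\varepsilon_Y)$ is independent of $(\mathbf G,M)$. The number $g$, the law of $(\mathbf G,M)$ and the joint law of the errors are otherwise arbitrary and unknown.

A typed causal variant is a coordinate of $\mathbf G$ that is a function of $M$. Linear genetic effects passing through a confounder are counted in $\boldsymbol\gamma_X$ and $\boldsymbol\gamma_Y$. The valid variants for the two directions are

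$$
\mathcal V_X=\{j:\gamma_{X,j}\ne0=\gamma_{Y,j}\},\qquad \mathcal V_Y=\{j:\gamma_{Y,j}\ne0=\gamma_{X,j}\}.
$$

Put $T=(X,Y)^\top$, $u_X=(1,\beta_{X\to Y})^\top$ and $u_Y=(\beta_{Y\to X},1)^\top$. Solving (1) gives

$$
T=B\mathbf G+e,\qquad b_j=\frac{\gamma_{X,j}u_X+\gamma_{Y,j}u_Y}{1-\beta_{X\to Y}\beta_{Y\to X}}, \tag{2}
$$

where $b_j$ is column $j$ of $B$, and $e$ is independent of $(\mathbf G,M)$. We call $\mathbb Ru_X$ and $\mathbb Ru_Y$ the *causal lines*.

***Goal.*** We aim to determine when the law of $(X,Y,M)$ identifies both causal effects, and how many samples are needed to estimate them.

### 2.2 Linkage Space

**Definition 1 (Linkage Space).** Let $P_a(\tau)=\mathbb E[e^{\tau^\top\mathbf G}\mid M=a]$. The linkage space $\mathcal L\subseteq\mathbb R^g$ is the span of the vectors $\nabla\log P_a(\tau)-\nabla\log P_{a'}(\tau)$, over all marker values $a,a'$ and all $\tau\in\mathbb R^g$.

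This space collects the directions in which the law of $\mathbf G$ varies with the marker.

**Proposition 1.** *The space $\mathcal L$ is spanned by integer vectors. It contains every difference $\mathbb E[\mathbf G\mid M=a]-\mathbb E[\mathbf G\mid M=a']$ and every column of $\operatorname{Cov}(\mathbf G\mid M=a)-\operatorname{Cov}(\mathbf G\mid M=a')$.*

All proofs are in Appendix A.

## 3 Identifiability of Bi-Directional MR Model

### 3.1 A Motivating Example

Let $\beta_{X\to Y}=0.5$. Suppose $G_1$ and $G_2$ are valid, with $b_1=(1,0.5)^\top$ and $b_2=\sqrt2\,b_1$. Suppose $G_3$ is pleiotropic, with $b_3=(1,-2)^\top$. None of the three is typed.

**Observation 1.** Two markers correlated with $G_3$ alone both give the ratio estimate $-2$. They pass the pseudo-residual test of Xie et al. (2024), which was designed for measured variants. Generic effects do not prevent this. Agreement between markers therefore no longer indicates validity.

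**Observation 2.** Let $\nu_a$ be the law of $B\mathbf G$ given $M=a$, and let $\mu$ be the law of $e$. The law of $T$ given $M=a$ is $\nu_a*\mu$, so $\mu$ cancels when characteristic functions are divided across marker classes. What remains involves only the atoms of the $\nu_a$, which are integer combinations of $b_1,b_2,b_3$.

The combinations on the line of $b_3$ are all integer multiples of one vector. The causal line contains two combinations with an irrational ratio. Because allele counts are integers, two variants on one line can be distinguished from one variant seen twice.

### 3.2 Main Identification Results

For $\mathcal V\subseteq\{1,\dots,g\}$, let $\mathbb R^{\mathcal V}$ denote the vectors supported on $\mathcal V$.

**Assumption 1 (Linked Valid Variants).** $\dim(\mathcal L\cap\mathbb R^{\mathcal V_X})\ge2$ and $\dim(\mathcal L\cap\mathbb R^{\mathcal V_Y})\ge2$.

When $\mathcal L=\mathbb R^g$, this says only that two valid variants exist for each direction. By Proposition 1, we have $\mathcal L=\mathbb R^g$ in each of the following cases:

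- All variants are typed and $\operatorname{Cov}(\mathbf G)$ is nonsingular.
- The covariance matrices of $\mathbf G$ in two marker classes differ by a nonsingular matrix.

The second case holds for almost every joint law of a binary marker and $\mathbf G\in\{0,1,2\}^g$. It can hold even when the marker is uncorrelated with both traits.

**Assumption 2 (Generic Effects).** The vectors $b_j$ are linearly independent over $\mathbb Q$. So are the numbers $\det(b_j,b_l)$, where $j<l$ ranges over the pairs that are neither both in $\mathcal V_X$ nor both in $\mathcal V_Y$.

This holds for almost all values of the nonzero direct effects. Indeed, up to a common factor the determinants are $\gamma_{X,j}\gamma_{Y,l}-\gamma_{X,l}\gamma_{Y,j}$. These are nonzero polynomials with no monomial in common. Hence each of the countably many rational relations, among the determinants or among the $b_j$, defines a null set.

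We now formalize Observation 2. Regard $\mathbb R^2$ as a vector space over $\mathbb Q$. For a $\mathbb Q$-linear map $\chi:\mathbb R^2\to\mathbb R$, not necessarily continuous, put

$$
R_{aa'}(\chi)=\frac{\sum_s\nu_a(s)e^{\chi(s)}}{\sum_s\nu_{a'}(s)e^{\chi(s)}} .
$$

**Definition 2 (Effect Span).** Call $\chi$ *silent* if $t\mapsto R_{aa'}(\chi_0+t\chi)$ is constant on $\mathbb R$ for all $\mathbb Q$-linear $\chi_0$ and all $a,a'$. The *effect span* $\mathcal H\subseteq\mathbb R^2$ is the intersection of the kernels of all silent maps. A line through the origin is *rich* if it contains two elements of $\mathcal H$ that are linearly independent over $\mathbb Q$.

**Proposition 2 (Identifying the Effect Span).** *Any two models (1) with the same law of $(X,Y,M)$ have the same $\mathcal H$. Under Assumption 2, $\mathcal H=B(\mathcal L\cap\mathbb Q^g)$.*

**Proposition 3 (Identifying the Causal Lines).** *Under Assumption 2, every rich line is a causal line. The line $\mathbb Ru_X$ is rich if and only if $\dim(\mathcal L\cap\mathbb R^{\mathcal V_X})\ge2$, and likewise for $\mathbb Ru_Y$.*

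It remains to decide which line belongs to which direction.

**Assumption 3 (Loop Gain).** $|\beta_{X\to Y}\beta_{Y\to X}|<1$.

This is the stability condition used by Lacerda et al. (2008) and Mo and Zhao (2026). It follows from the two variance inequalities of Xie et al. (2024) by multiplying them.

**Theorem 1 (Identifiability with Unmeasured Instruments).** *Fix the law of $(\mathbf G,M)$ and coefficients satisfying Assumptions 2 and 3. Compare this model with all models (1), with any number of variants, that satisfy Assumptions 2 and 3.*

1. *If Assumption 1 holds, then for every error law the distribution of $(X,Y,M)$ determines both causal effects. There are exactly two rich lines. The one with the smaller absolute slope is $\mathbb Ru_X$, and the other is $\mathbb Ru_Y$.*
2. *If Assumption 1 fails for one direction, then for some error law a continuum of values of that direction's effect is compatible with the distribution of $(X,Y,M)$.*

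## 4 TagBiM Algorithm

Theorem 1 concerns exact distributions. For estimation we use a model with independent loci, and we allow $p\ge2$ measured traits, the first two being $X$ and $Y$:

$$
T=\delta\sum_{\ell=1}^JB_\ell(\mathbf G_\ell-\mathbb E\mathbf G_\ell)+e\in\mathbb R^p,\qquad 0<\delta\le1. \tag{3}
$$

The scale $\delta$ describes how small the genetic effects are. The model has three further specifications.

- **Loci.** The pairs $(\mathbf G_\ell,M_\ell)$ and the error $e$ are mutually independent. The unobserved $\mathbf G_\ell$ lies in $\{0,\dots,q-1\}^r$, with $q,r\ge2$. Diploid genotypes have $q=3$. The observed $M_\ell$ takes values $1,\dots,L$ with fixed positive probabilities, where $L\ge2$.
- **Valid variants.** Each locus has at most one valid variant. Its column of $B_\ell$ is a nonzero multiple of $u_X=(1,\beta_{X\to Y},\dots)^\top$ or of $u_Y=(\beta_{Y\to X},1,\dots)^\top$. This is the reduced form of a linear system in which that variant acts directly on only one measured trait. Each direction has at least $v$ such loci, with $v$ given in Table 1. Which loci these are is unknown.
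- **Parameter.** The parameter $\vartheta$ consists of the free entries of $u_X$ and $u_Y$, the multipliers, the other columns of each $B_\ell$, and the conditional laws $\pi_{\ell,a}$ of $\mathbf G_\ell$ given $M_\ell=a$. These laws range over the open simplex, and Assumption 3 holds.

"Almost every" refers to Lebesgue measure on $\vartheta$, for each placement of the valid variants. The integers $p,q,r,L,J$ are fixed.

**Table 1.** The three regimes. Consistency is impossible for $n\ll\delta^{-2k_-}$ and is achieved for $n\gg\delta^{-2k_+}$, in the sense of Theorems 2 and 3.

| Regime | Condition | $v$ | $k_-$ | $k_+$ |
|---|---|---|---|---|
| A | $p>r,\ L>r$ | $\lceil p/(p-r)\rceil$ | $1$ | $1$ |
| B | $p>r,\ L\le r$ | $\lceil p/(p-r)\rceil$ | $2$ | $2$ |
| C | $p\le r$ | $2$ | $q^{\lfloor r/p\rfloor}$ | $6p\,q^{\lceil r/p\rceil}$ |

In regimes A and B, $v=2$ as soon as $p\ge2r$. Two traits always fall in regime C.

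> **Algorithm 1: TagBiM (Tag-based Bi-directional MR)**
>
> **Input:** $n$ samples of $(T,M_1,\dots,M_J)$, and $q,r,\delta$. Put $\eta=(n\delta^{2k_+})^{-1/2}$.
>
> 1. Estimate the effect spaces of each locus (Step I).
> 2. Find and orient the lines shared by $v$ of these spaces (Step II).
>
> **Output:** $\hat\beta_{X\to Y}$ and $\hat\beta_{Y\to X}$.

### 4.1 Step I: Recovering the Unmeasured Effects

Fix a locus and drop the index $\ell$. The error and the other loci contribute equally to the cumulants of $T$ in each marker class, so they cancel in differences.

In regime A, form the matrix with columns $\delta^{-1}(\mathbb E[T\mid M=a]-\mathbb E[T\mid M=1])$. In regime B, form $\delta^{-2}(\operatorname{Cov}(T\mid M=2)-\operatorname{Cov}(T\mid M=1))$. In either case, return the span of the top $r$ left singular vectors of the sample version.

In regime C the columns of $B$ generically span $\mathbb R^p$, so we recover them individually. Let $\Omega$ be the affine space of triples $\omega=(B,\pi_1,\pi_2)$, where $B\in\mathbb R^{p\times r}$ and each $\pi_a$ is a real vector indexed by $\{0,\dots,q-1\}^r$ with sum one. Put

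$$
Q_a(\theta)=\sum_x\pi_a(x)e^{\theta^\top Bx}.
$$

Let $F(\omega)$ be the Taylor polynomial of $Q_2/Q_1$ at zero, of degree $k_+$. At the true parameter, $F(\omega)$ is the truncation of

$$
\exp\Big(\sum_{1\le|\alpha|\le k_+}\delta^{-|\alpha|}\big[\kappa_\alpha(T\mid M=2)-\kappa_\alpha(T\mid M=1)\big]\frac{\theta^\alpha}{\alpha!}\Big), \tag{4}
$$

where $\kappa_\alpha$ denotes a joint cumulant. Let $\hat F$ be the sample version. Choose $\hat\omega$ that minimizes $\|F(\hat\omega)-\hat F\|$ to within $\eta$, and return the $r$ lines spanned by the columns of $\hat B$.

**Proposition 4 (Recovery from Two Marker Classes).** *Let $p\le r$. For every $\omega$ outside a proper algebraic subset of $\Omega$, there are $C,\epsilon>0$ with the following property. If $\tilde\omega\in\Omega$ and $\|F(\tilde\omega)-F(\omega)\|\le\epsilon$, then, after permuting columns and changing their signs,*
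$$\|\tilde B-B\|\le C\|F(\tilde\omega)-F(\omega)\|.$$

### 4.2 Step II: Inferring the Causal Directions and Effects

For every set of $v$ returned spaces, with orthogonal projectors $\hat\Pi_1,\dots,\hat\Pi_v$, form $\sum_i(I-\hat\Pi_i)$. If its smallest eigenvalue is at most $\sqrt\eta$, accept a corresponding unit eigenvector $u$.

Among the accepted vectors, let $\hat\beta_{X\to Y}$ be the ratio $u_2/u_1$ of least absolute value. Let $\hat\beta_{Y\to X}$ be the ratio $u_1/u_2$ of least absolute value. Return zero if no such ratio is defined.

**Proposition 5 (Shared Lines).** *Let $p>r$. For almost every $\vartheta$, the column spaces of $v$ loci intersect in $\mathbb Ru_X$ if all of them carry a variant valid for $X\to Y$. They intersect in $\mathbb Ru_Y$ if all carry one valid for $Y\to X$. Otherwise they intersect in $\{0\}$.*

### 4.3 Correctness and Optimality

**Theorem 2 (Correctness).** *In model (3), fix an error law with finite moments of order $2k_+$, and let $\delta=\delta_n$ satisfy $n\delta^{2k_+}\to\infty$. For almost every $\vartheta$, both TagBiM estimates have error*
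$$O_P\big((n\delta^{2k_+})^{-1/2}\big).$$
*In particular, for fixed effects ($\delta=1$) they are $\sqrt n$-consistent in every regime.*

**Theorem 3 (Lower Bound).** *In model (3), let $e\sim N(0,I_p)$ and $n\delta^{2k_-}\to0$. For any sequence of estimators, the set of $\vartheta$ at which it is consistent for $\beta_{X\to Y}$ has measure zero. The same holds for $\beta_{Y\to X}$.*

For two traits and $q=3$, the required sample size thus lies between $\delta^{-2\cdot3^{\lfloor r/2\rfloor}}$ and $\delta^{-24\cdot3^{\lceil r/2\rceil}}$. The lower bound holds for every panel size $L$. The upper bound uses only two marker classes per locus.

**Corollary 1.** *In model (3), fix $\delta$ and an error law with finite moments of order $k_-$. A Borel function of the conditional moments of $T$ given the markers, of orders below $k_-$, equals $\beta_{X\to Y}$ only on a null set of $\vartheta$.*

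For two traits and $q=3$ we have $k_-\ge3$. Methods that use only conditional means and covariances therefore fail for almost every parameter of this model, even with infinite data.

## 5 Discussion

Table 1 shows that traits and imperfect markers play different roles. With two traits, no number of markers removes the large exponent. With more than $r$ traits and enough valid loci, conditional covariances suffice. Adding marker classes then restores the usual MR sample size $\delta^{-2}$.

Under random mating with phased markers, the two haplotypes of a locus are independent copies of a locus with $q=2$. Both theorems apply with that value. The algorithm uses one copy, and matching the moments of one copy matches those of the other.

The results have several limits.

- Theorem 1 and regime C rely on exactly additive effects and on independence between the errors and the genotypes.
- Assumption 2 excludes two variants in $\mathbf G$ that act only through the same confounder. So does the genericity assumption of Xie et al. (2024).
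- Theorem 3 concerns exact consistency. Very accurate markers may leave only a small bias.
- We do not determine the constant in the exponent of regime C, or the exponent when $p>r$ and there are fewer than $v$ valid loci.
- The fit in regime C is nonconvex. We make no computational claim and report no experiments.

## 6 Conclusion

In the linear model with generic effects and loop gain below one, the valid instruments of bi-directional MR need be neither independent nor measured. Assumption 1 is exactly what is needed for identification under every error law. In the locus model, the statistical cost is governed by the number of traits relative to the number of unmeasured variants per locus. Finding the exact exponent for two traits remains open.

## A Proofs

### A.1 Proof of Proposition 1

The vectors in Definition 1 give the mean differences at $\tau=0$. Their partial derivatives at $\tau=0$ give the columns of the covariance differences.

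Fix $a,a'$ and put $z_j=e^{\tau_j}$. Write $P_a/P_{a'}=N/D$ with coprime polynomials $N,D$ in $z$. For $w\in\mathbb R^g$, let $\partial_w=\sum_jw_jz_j\,\partial/\partial z_j$. The vector $w$ is orthogonal to every gradient of $\log(P_a/P_{a'})$ exactly when $D\,\partial_wN=N\,\partial_wD$.

Since $N,D$ are coprime and $\partial_w$ does not raise degrees, this is equivalent to $\partial_wN=cN$ and $\partial_wD=cD$ for one constant $c$. That is, $w^\top m$ takes the same value on all exponents $m$ occurring in $N$ or $D$. The gradients therefore span the same space as the differences of these exponents, which are integer vectors. Summing these spaces over $a,a'$ finishes the proof. ∎

### A.2 Proof of Proposition 2

Suppose $\nu_a*\mu=\tilde\nu_a*\tilde\mu$ for all $a$. The characteristic functions of $\mu$ and $\tilde\mu$ are nonzero near the origin. So $\nu_a*\tilde\nu_{a'}$ and $\nu_{a'}*\tilde\nu_a$ have equal characteristic functions near the origin. Both measures have finite support, so analyticity gives

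$$
\nu_a*\tilde\nu_{a'}=\nu_{a'}*\tilde\nu_a .
$$

Integrating $e^\chi$ and using the additivity of $\chi$ yields $R_{aa'}=\tilde R_{aa'}$. Hence $\mathcal H=\tilde{\mathcal H}$.

Now let $\tau(\chi)=(\chi(b_j))_j$. Since $\mathbf G$ is integer-valued, $R_{aa'}(\chi)=(P_a/P_{a'})(\tau(\chi))$. The $b_j$ are independent over $\mathbb Q$, so $\chi\mapsto\tau(\chi)$ is onto $\mathbb R^g$. Thus $\chi$ is silent exactly when $\tau(\chi)\in\mathcal L^\perp$.

If $s\notin B\mathbb Q^g$, some $\chi$ vanishes on $B\mathbb Q^g$ but not at $s$. This $\chi$ is silent, so $s\notin\mathcal H$. If $s=B\lambda$ with $\lambda\in\mathbb Q^g$, then $\chi(s)=\tau(\chi)^\top\lambda$. This vanishes for all silent $\chi$ exactly when $\lambda\in\mathcal L$. ∎

### A.3 Proof of Proposition 3

A rich line contains nonzero vectors $B\lambda$ and $B\lambda'$ with $\lambda,\lambda'\in\mathcal L\cap\mathbb Q^g$ independent. Put $c_j=(\lambda_j,\lambda'_j)^\top$. Then

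$$
0=\det(B\lambda,B\lambda')=\sum_{j<l}\det(c_j,c_l)\det(b_j,b_l).
$$

Pairs within one valid set have $\det(b_j,b_l)=0$. By Assumption 2, $\det(c_j,c_l)=0$ for every other pair.

Since $\lambda,\lambda'$ are independent, some pair has $\det(c_j,c_l)\ne0$. It lies within one valid set, say $\mathcal V_X$. For $i\notin\mathcal V_X$, the vector $c_i$ is parallel to both $c_j$ and $c_l$, so it is zero. Hence $\lambda,\lambda'\in\mathcal L\cap\mathbb R^{\mathcal V_X}$, and the line is $\mathbb Ru_X$. The two causal lines are distinct, so this also proves the "only if" statements.

Conversely, Proposition 1 shows that $\mathcal L\cap\mathbb R^{\mathcal V_X}$ has a rational basis. If its dimension is at least two, $B$ maps two basis vectors to $\mathbb Q$-independent elements of $\mathcal H\cap\mathbb Ru_X$. ∎

### A.4 Proof of Theorem 1

**Part 1.** By Proposition 3, the rich lines are exactly the two causal lines. By Proposition 2, an observationally equivalent model has the same rich lines. By Proposition 3 again, they are its causal lines too. Their slopes are $\beta_{X\to Y}$ and $1/\beta_{Y\to X}$, where $1/0=\infty$. In either model, Assumption 3 makes the first slope smaller in absolute value.

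**Part 2.** By symmetry, suppose $\dim(\mathcal L\cap\mathbb R^{\mathcal V_X})\le1$. Let $\Lambda=\mathcal L\cap\mathbb Z^g$, and choose a coset $x_0+\Lambda$ of positive probability for $\mathbf G$. Let $P_a^0$ be the part of the Laurent polynomial $P_a$ with exponents in this coset.

By A.1, $P_aD=P_{a'}N$, where all exponents of $N$ and $D$ lie in a single coset of $\Lambda$. Comparing terms coset by coset gives $P_a^0D=P_{a'}^0N$, and hence

$$
P_aP_{a'}^0=P_{a'}P_a^0. \tag{5}
$$

At $z=(1,\dots,1)$, this shows that the coset has the same probability in every marker class.

Let $\mathbf G^0$ given $M=a$ have the law of $\mathbf G-x_0$ given $M=a$ and $\mathbf G\in x_0+\Lambda$. Let $\nu_a^0$ be the corresponding law of $B\mathbf G^0$, and fix a marker value $a_0$. By (5),

$$\nu_a*\nu^0_{a_0}=\nu_a^0*\nu_{a_0}\quad\text{for all }a.$$

So the original model with reduced-form error law $\nu^0_{a_0}$ has the same observed law as $T=B\mathbf G^0+e^0$ with $e^0\sim\nu_{a_0}$.

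Extend a basis of $\Lambda\cap\mathbb R^{\mathcal V_Y}$ to a $\mathbb Z$-basis $\lambda_1,\dots,\lambda_h$ of $\Lambda$. This is possible because the quotient is torsion-free. Take the coordinates of $\mathbf G^0$ in this basis as new variants, with effect vectors $B\lambda_i$.

Keep $\beta_{Y\to X}$. Choose any $\tilde\beta_{X\to Y}$ that satisfies Assumption 3 and is not the slope of any $B\lambda_i$. There is a continuum of such choices. Inverting (2) defines direct effects and errors for a model (1) with this reduced form.

It remains to check Assumption 2 for the new model. The $B\lambda_i$ are independent over $\mathbb Q$. Suppose $\sum_{i<l}c_{il}\det(B\lambda_i,B\lambda_l)=0$ with rational $c_{il}$, and set

$$
A=\sum_{i<l}c_{il}(\lambda_i\lambda_l^\top-\lambda_l\lambda_i^\top).
$$

By the original Assumption 2, $A$ vanishes outside its $\mathcal V_X\times\mathcal V_X$ and $\mathcal V_Y\times\mathcal V_Y$ blocks. Its columns lie in $\mathcal L$, so the first block has rank at most one. That block is skew-symmetric and therefore zero.

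The columns of $A$ thus lie in $\mathcal L\cap\mathbb R^{\mathcal V_Y}$. Hence $c_{il}=0$ unless both $\lambda_i$ and $\lambda_l$ lie in that space. In that case both new variants are valid for $Y\to X$, and Assumption 2 omits the pair. ∎

### A.5 Proof of Proposition 4

Write $k=k_+$ and $K=q^r$. Let $\equiv$ denote equality of Taylor coefficients through degree $k$. The *order* of a nonzero analytic function is the degree of its lowest nonzero Taylor term. Orders add under multiplication.

Split $r=r_1+\dots+r_p$ as evenly as possible. Put $A_i=q^{r_i}$ and $\rho=\sum_i(A_i-1)$, so that $k\ge6\sum_iA_i\ge2\rho+1$.

For $w\in\mathbb R^K$, let $\langle w\rangle=\sum_xw(x)e^{\theta^\top Bx}$, and let $W$ be the space of these functions. Let $Q_a^j=\sum_xx_j\pi_a(x)e^{\theta^\top Bx}$. For $c\in\mathbb R^{p\times r}$, define

$$
N(w_1,w_2,c)=Q_1\langle w_1\rangle+Q_2\langle w_2\rangle+\sum_{i,j}c_{ij}\theta_i\,(Q_1Q_2^j-Q_2Q_1^j).
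$$

The linear system

$$
Q_2\,N(w_1,w_2,c)\equiv Q_1\,N(w_1',w_2',c') \tag{6}
$$

always has the following solutions, with $w_1\in\mathbb R^K$ and $\lambda,\lambda'\in\mathbb R$ free:

$$
c=c'=0,\quad w_2=\lambda\pi_1,\quad w_1'=\lambda'\pi_2,\quad w_2'=w_1+\lambda\pi_2-\lambda'\pi_1. \tag{7}
$$

They form a space of dimension $K+2$. Let $\Omega_0\subseteq\Omega$ be the set on which three conditions hold:

- (G1) For each $w\ne0$, the function $\langle w\rangle$ has a nonzero Taylor term of degree at most $\rho$.
- (G2) All solutions of (6) have the form (7).
- (G3) $B$ is injective on $\{-(q-1),\dots,q-1\}^r$.

**Step 1: the complement of $\Omega_0$ is a proper algebraic set.** This is clear for (G3). Conditions (G1) and (G2) say that matrices polynomial in $\omega$ attain their largest possible ranks. It is therefore enough to verify them at one point.

Let $B^*$ have columns $q^m\mathbf e_i$ for $0\le m<r_i$ and $1\le i\le p$, where $\mathbf e_i$ are the coordinate vectors. Then $x\mapsto B^*x$ is a bijection onto the grid $\prod_i\{0,\dots,A_i-1\}$. With $y_i=e^{\theta_i}$, the space $W$ consists of the polynomials of degree below $A_i$ in each $y_i$. Choose

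$$
Q_a=\prod_i\Big(\frac{1+ay_i}{1+a}\Big)^{A_i-1},\qquad a=1,2.
$$

These polynomials are coprime, and all their weights $\pi_a(x)$ are positive. By degrees, an element of $W$ divisible by $Q_a$ is a constant multiple of $Q_a$.

We use uniqueness for linear differential equations. Suppose a function satisfies, in each variable $\theta_i$, a homogeneous constant-coefficient equation of order $n_i$. If its derivatives $\partial^\alpha$ vanish at zero whenever every $\alpha_i<n_i$, then the function is zero. Taking $n_i=A_i$ gives (G1).

In the variable $\theta_i$, each side of (6) is a combination of $e^{m\theta_i}$ and $\theta_ie^{m\theta_i}$ with $0\le m\le3(A_i-1)$. Taking $n_i=6A_i-4$ shows that (6) holds as an exact identity.

The functions $1,\theta_1,\dots,\theta_p$ are independent over $\mathbb R[y]$, so we may compare their coefficients. Reduce the coefficient of $\theta_i$ modulo $Q_1$. It follows that $Q_1$ divides $Q_2^2\sum_jc_{ij}Q_1^j$, so $\sum_jc_{ij}Q_1^j$ is a constant multiple of $Q_1$. Since $\pi_1$ is positive, $\sum_jc_{ij}x_j$ is constant in $x$, which forces $c=0$. Reduction modulo $Q_2$ likewise gives $c'=0$.

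What remains is

$$
Q_1Q_2\langle w_1\rangle+Q_2^2\langle w_2\rangle=Q_1^2\langle w_1'\rangle+Q_1Q_2\langle w_2'\rangle .
$$

Thus $Q_1$ divides $\langle w_2\rangle$ and $Q_2$ divides $\langle w_1'\rangle$. This gives (7) and proves (G2).

**Step 2: the tangent space determines $W/Q_1$.** Let $\omega\in\Omega_0$ and $f=Q_2/Q_1$. The derivative of $F$ in direction $(\dot B,\dot\pi_1,\dot\pi_2)$ is the truncation of

$$N(\dot\pi_2,-\dot\pi_1,\dot B)/Q_1^2,$$

where each $\dot\pi_a$ has sum zero. If this vanishes, apply (G2) with the primed variables zero. We get $\dot B=0$ and $\dot\pi_a=-\lambda\pi_a$, so $\lambda=0$. Hence $dF_\omega$ is injective.

Let $\mathcal T$ be the image of $dF_\omega$ plus the constants. It contains $1$ and $f$, since $f-1=Q_1\langle\pi_2-\pi_1\rangle/Q_1^2$. Adding a multiple of $\pi_2$ to $w_1$, or of $\pi_1$ to $w_2$, changes $N/Q_1^2$ by a multiple of $f$. So $\mathcal T$ consists of all truncations of $N(w_1,w_2,c)/Q_1^2$, with no restriction on the sums of $w_1,w_2$.

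Under (7), $N(w_1,w_2,c)=Q_1\langle w_1+\lambda\pi_2\rangle$. Therefore (G2) gives, for truncated series,

$$
\{t\in\mathcal T:\ ft\in\mathcal T\}=W/Q_1. \tag{8}
$$

**Step 3: this determines the columns.** Suppose $\omega,\tilde\omega\in\Omega_0$ have the same value of $F$ and the same image of $dF$. By (8), $UW\equiv\tilde W$ with $U=\tilde Q_1/Q_1$. Put $h_i=\partial_i\log U$.

Both $W$ and $\tilde W$ are closed under differentiation. For $\phi\in W$, differentiate $U\phi\equiv\tilde\phi\in\tilde W$ and divide by $U$. This gives

$$
(h_i-h_i(0))\,\phi=\psi+O(|\theta|^k)\quad\text{for some }\psi\in W .
$$

Choose a nonzero $\phi\in W$ of the largest order $\rho_0$. By (G1), $\rho_0\le\rho<k$. Then $\psi=O(|\theta|^{\rho_0+1})$, so $\psi=0$. Hence $h_i-h_i(0)=O(|\theta|^{k-\rho})$. Since $k-\rho\ge\rho+1$,

$$
U=e^{\theta^\top s_0}+O(|\theta|^{\rho+2}),\qquad s_0=(h_i(0))_i .
$$

Let $S=\{Bx\}$ and $\tilde S=\{\tilde Bx\}$, each with $K$ points. For $\tilde s\in\tilde S$, the function $e^{\theta^\top(\tilde s-s_0)}$ agrees through degree $\rho+1$ with an element of $W$. So every polynomial of degree at most $\rho+1$ that vanishes on $S$ also vanishes at $s^*=\tilde s-s_0$.

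By (G1), there are polynomials $l_s$ of degree at most $\rho$ that equal one at $s\in S$ and zero on the rest of $S$. The polynomial $1-\sum_sl_s$ vanishes on $S$, so some $l_s(s^*)\ne0$. Each polynomial $(\xi_i-s_i)\,l_s(\xi)$ also vanishes on $S$, so $s^*=s$. Therefore $\tilde S=S+s_0$.

By (G3), a difference $B\lambda$ of points in $S$ occurs $\prod_j(q-|\lambda_j|)$ times. The most frequent nonzero differences are thus exactly the columns of $B$ and their negatives. The same holds for $\tilde S$. So $B$ and $\tilde B$ agree up to order and signs.

**Step 4: stability.** We use standard facts on semialgebraic sets (Bochnak et al., 1998, Chapters 2 and 9). Polynomial images are semialgebraic and have no larger dimension. Euclidean and Zariski closure preserve dimension. A set of dimension $d$ is a smooth $d$-dimensional submanifold outside a relatively closed semialgebraic subset of smaller dimension.

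The map $F$ is polynomial because $Q_1(0)=1$. By Step 2, $F(\Omega)$ has dimension $d=\dim\Omega$. Choose a closed semialgebraic set $Z\supseteq F(\Omega\setminus\Omega_0)$ of dimension below $d$ such that $F(\Omega)\setminus Z$ is a $d$-dimensional submanifold. Since $F$ is locally injective on $\Omega_0$, the set $F^{-1}(Z)$ has dimension below $d$. It therefore lies in a proper algebraic set.

Take $\omega$ outside that set. By the inverse function theorem, $F$ maps a neighbourhood of $\omega$ diffeomorphically onto a neighbourhood of $F(\omega)$ in $F(\Omega)$. If $F(\tilde\omega)$ is close to $F(\omega)$, it lies outside $Z$ and equals $F(\omega')$ for some $\omega'$ with

$$\|\omega'-\omega\|\le C\|F(\tilde\omega)-F(\omega)\|.$$

Both $\omega'$ and $\tilde\omega$ lie in $\Omega_0$. At both points, the image of $dF$ is the tangent space of $F(\Omega)$ at their common value. By Step 3, they have the same columns up to order and signs. ∎

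### A.6 Proof of Proposition 5

The column space of a locus generically has codimension $p-r$. Consider $i\ge1$ loci that share a causal line. Modulo that line, their spaces are unrestricted subspaces of codimension $p-r$ in dimension $p-1$. Their intersection therefore generically has codimension $\min\{p-1,\,i(p-r)\}$. For $i=v$, it is the line itself.

Any other set of $v\ge2$ loci splits into at least two nonempty groups. The loci with a variant valid for $X\to Y$ form one group, those for $Y\to X$ form another, and each remaining locus forms its own group.

Different groups depend on disjoint parameters. Each group can be moved by any linear map near the identity without leaving the model. So the group intersections are generically in general position, and their codimensions add, up to the maximum $p$.

If one group has codimension $p-1$, the sum is at least $p$, because another group contributes at least one. Otherwise the sum is $v(p-r)\ge p$. The full intersection is therefore $\{0\}$. These are rank conditions, so they hold almost everywhere. ∎

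### A.7 Proof of Theorem 2

Within each marker class, sample cumulants of order at most $k_+$ have error $O_P(n^{-1/2})$, uniformly in $\delta\le1$. After rescaling, every input to Step I has error $O_P(\eta)$.

In regime A, the population matrix is $B_\ell N_\ell$, where $N_\ell$ is the $r\times(L-1)$ matrix of mean contrasts of $\mathbf G_\ell$. In regime B, it is $B_\ell(\Sigma_2-\Sigma_1)B_\ell^\top$, where $\Sigma_a=\operatorname{Cov}(\mathbf G_\ell\mid M_\ell=a)$.

The matrices $N_\ell$ in regime A and $\Sigma_2-\Sigma_1$ in regime B have rank $r$ for suitable product laws, hence almost everywhere. So does $B_\ell$. The population matrix then has the same column space as $B_\ell$, and the estimated projector has error $O_P(\eta)$.

In regime C, the polynomial map $\vartheta\mapsto(B_\ell,\pi_{\ell,1},\pi_{\ell,2})$ has an image with nonempty interior, because a locus has at most one valid variant. Proposition 4 therefore applies for almost every $\vartheta$. By (4),

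$$\|F(\hat\omega)-F(\omega)\|\le2\|\hat F-F(\omega)\|+\eta=O_P(\eta).$$

So the projectors onto the returned lines have error $O_P(\eta)$. Almost everywhere, two of the true lines coincide exactly when both variants are valid for the same direction.

The kernel of $\sum_i(I-\Pi_i)$ is the intersection of the corresponding spaces. By Proposition 5 and the preceding paragraph, it is either $\{0\}$ or a causal line, and both causal lines occur.

In the first case, the smallest eigenvalue is a positive constant, so the set is rejected with probability tending to one. In the second case, zero is a simple eigenvalue. The set is then accepted with probability tending to one, and its eigenvector has error $O_P(\eta)$ up to sign.

Finally, Assumption 3 strictly separates the absolute slopes of the two lines. With probability tending to one, each ratio in Step II is taken from the correct line, and its error is $O_P(\eta)$. ∎

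### A.8 Proof of Theorem 3 and Corollary 1

Write $k=k_-$, and let $\beta$ be either causal effect.

**Step 1: low-order moments leave $\beta$ free.** We construct a polynomial map $\Phi(\vartheta)$ with two properties. It determines the conditional moments of order below $k$ of

$$S=\sum_\ell B_\ell(\mathbf G_\ell-\mathbb E\mathbf G_\ell)$$

given all markers. Also, $(\Phi,\beta)$ has a surjective derivative almost everywhere. Since $\beta$ is a coordinate of $\vartheta$, it suffices that $\Phi$ has a surjective derivative in the other coordinates.

In regime A, take $\Phi$ to be empty.

In regime B, take $\Phi=(B_\ell N_\ell)_\ell$, with $N_\ell$ as in A.7. The marker probabilities are fixed, so this determines the conditional means of $S$. Each locus has at least $r-1\ge L-1$ unrestricted columns. The corresponding rows of $N_\ell$ have rank $L-1$ almost everywhere. Varying those columns therefore changes $B_\ell N_\ell$ arbitrarily.

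In regime C, take

$$
\Phi=\Big(\sum_x\pi_{\ell,a}(x)\,(B_\ell x)^\alpha\Big)_{\ell,\ a,\ 1\le|\alpha|<k}.
$$

This determines the required moments, by independence of the loci. The derivative of block $(\ell,a)$ in $\pi_{\ell,a}$ is onto unless a nonzero polynomial of degree below $k$ vanishes on $\{B_\ell x\}$. For the matrix $B^*$ of A.5, this set is a grid with at least $q^{\lfloor r/p\rfloor}=k$ points on every side, so no such polynomial exists. The rank condition therefore holds almost everywhere.

**Step 2: a Borel set $E$ on which $\beta$ is a function of $\Phi$ is null.** Otherwise, $E$ contains a compact set of positive measure on which $(\Phi,\beta)$ has a surjective derivative. Its image under $(\Phi,\beta)$ is a compact graph, which is null by Fubini's theorem. Preimages of null sets under a submersion are null, which is a contradiction.

For fixed $\delta$ and a fixed error law, the conditional moments of $T$ of order below $k$ are functions of $\Phi$. This proves Corollary 1.

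**Step 3: parameters with equal $\Phi$ are indistinguishable.** Let $\Phi(\vartheta)=\Phi(\vartheta')$, and let $R$ bound $|S|$ under both parameters. Condition on the markers. The density of $\delta S+e$ relative to $N(0,I_p)$ is

$$
D_\delta(t)=\mathbb E\exp\big(\delta S^\top t-\delta^2|S|^2/2\big)\ \ge\ e^{-R|t|-R^2/2}.
$$

Its $j$th derivative in $\delta$ at zero depends only on the moments of $S$ of order $j$. Its $k$th derivative on $[0,1]$ is bounded by $C(1+|t|)^ke^{R|t|}$. Taylor's theorem gives

$$
|D_\delta(t)-D'_\delta(t)|\le C'\delta^k(1+|t|)^ke^{R|t|},
$$

where $D'_\delta$ is the density under $\vartheta'$.

Integrate $(D_\delta-D'_\delta)^2/D_\delta$ against the Gaussian law and average over the markers. The $\chi^2$ divergence for one observation is $O(\delta^{2k})$. For $n$ observations it is $(1+O(\delta^{2k}))^n-1$, which tends to zero. So the total variation distance also tends to zero.

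An estimator consistent at both $\vartheta$ and $\vartheta'$ thus forces the two values of $\beta$ to agree. On the Borel set where the estimator is consistent, $\beta$ is therefore a function of $\Phi$. By Step 2, that set is null. ∎
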